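\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\side}{\operatorname{side}}

\begin{document}
\begin{frontmatter}
\title{The price of combining internal and external priors: sharp oracle inequalities for black-box image restoration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Learned denoisers can fail on images unlike their training set, while internal priors such as Total Variation can erase fine detail. Hybrid Plug-and-Play schemes use both, with no guarantee of being as accurate as the better one. We show how to obtain this guarantee and we determine its price. Given $M$ arbitrary denoisers and one $n$-pixel image with Gaussian noise of variance $\sigma^2$, an explicit algorithm has, for every clean image, the mean squared error of the best denoiser up to $O(\sigma^2\log M/\sqrt n)$ per pixel. No regularity of the denoisers and no validation data are needed. The bound is optimal: for $1\ll\log M\ll\sqrt n$, the smallest possible total excess error is $(1+o(1))\sigma^2\sqrt{n/\pi}\log M$. The results extend to linear inverse problems. We also construct one estimator that matches every candidate on every region of the image, up to the perimeter of the region times logarithmic factors.
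\end{abstract}

\begin{keyword}
Plug-and-Play \sep internal and external priors \sep aggregation of estimators \sep oracle inequalities \sep distribution shift
\end{keyword}
\end{frontmatter}

\section{Introduction}
Denoising, deblurring and Computed Tomography (CT) all ask for an unknown image $\ub\in\R^n$ given data
\begin{equation}\label{eq:model}
\vb=\A\ub+\eb,\qquad \eb\sim\mathcal N(0,\sigma^2\I_m),
\end{equation}
where $\A\in\R^{m\times n}$ and $\sigma>0$ are known. Plug-and-Play (PnP) methods \cite{pnp} bring in prior information by calling a denoiser inside an iterative solver. An \emph{external} denoiser is trained on other images. An \emph{internal} one, such as Total Variation (TV) denoising \cite{rof}, uses only the image at hand.

Neither kind dominates the other, and the better choice can change from patch to patch \cite{mosseri}. In sparse-view CT, a learned prior that beats TV by several decibels on its training distribution can fall below TV after a shift \cite{abo}. Generative priors can also draw structures that are absent from the true image \cite{denker}.

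Cascarano, Loli Piccolomini, Morotti and Sebastiani \cite{source} therefore put a neural denoiser and TV into one Half-Quadratic Splitting scheme. They prove that the iterates converge under the \emph{bounded denoiser} hypothesis of \cite{chan}, namely $\|\mathcal D_\sigma(\xb)-\xb\|^2\le C_{\mathcal D}\sigma^2$ for all $\xb$. For recent work on PnP with several priors, see \cite{qin}. Convergence, however, does not compare a hybrid with its ingredients. In the first test of \cite[Table 1]{source}, adding TV to the gradient-domain network makes a flat region much cleaner, but lowers the peak signal-to-noise ratio from 34.7 to 33.3 dB. One can also learn how to combine denoisers \cite{choi}, but the rule then depends on a training set too.

In statistics, matching the best of $M$ estimators is called \emph{aggregation}. A bound of the form ``risk $\le$ best risk $+$ remainder'', with leading constant one, is a \emph{sharp oracle inequality}. The difficulty here is that the same noisy image must be used both to compute the estimators and to judge them.

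The remainder $O(\sigma^2\log M)$ is known for projections \cite{lb} and for affine estimators of bounded norm \cite{ds,bellec}. For Lipschitz estimators, Bellec and Zhang \cite{bz} study selection by Stein's unbiased risk estimate. Their remainder on the unsquared error can be of order $\sigma n^{1/4}$, which becomes $\sigma^2n^{3/4}$ on a risk of order $\sigma^2 n$. Baraud, Giraud and Huet \cite{bgh} allow arbitrary estimators. Their leading constant exceeds one, and their remainder is small only for estimators close to prescribed low-dimensional spaces.

Finally, one can split $\vb$ into two independent, noisier copies \cite{nem,olt}. This compares the estimators at a noise level different from the true one. For a bounded denoiser, multiplying the variance by $1+t$ can change the risk by order $\sigma^2n^{3/2}t$, while the second copy gives a remainder of order $\sigma^2/t$. Balancing these bounds again gives $\sigma^2n^{3/4}$.

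\subsection*{Motivation and contributions of the paper}
We ask whether an external and an internal method can be combined so that the result is essentially never worse than either. The guarantee should hold for each individual image, since an unusual lesion is the case in which the training distribution is uninformative. It should also need no hypothesis on the network. We obtain three results.

First, we prove a sharp oracle inequality for \emph{arbitrary} measurable restoration maps, at the true noise level. For denoising the remainder is $O(\sigma^2\sqrt n\log M)$, and the algorithm evaluates each map $O(n)$ times. The maps may be complete PnP reconstructions, whether or not their iterations converge.

Second, we prove a matching lower bound, including the constant $1/\sqrt\pi$. To our knowledge, the optimal rate for aggregating arbitrary estimators on the same data was not known.

Third, we make the guarantee local: one estimator competes with all candidates on all regions at once, at a price governed by the perimeter.

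\subsection*{Organization of the paper}
Section \ref{sec:method} describes the algorithms and their parameters. Section \ref{sec:results} states and discusses the theorems, and Section \ref{sec:concl} concludes. The proofs are in Appendix \ref{sec:app}.

\section{Proposed hybrid methods}\label{sec:method}
The data carry no information on the part of $\ub$ in the null space of $\A$. We therefore fix a nonzero matrix $\G\in\R^{d\times m}$ and measure errors on the linear feature $\zb:=\G\A\ub$. If $\A$ has full column rank, the pseudoinverse $\G=\A^+$ gives $\zb=\ub$. Composing it with finite differences gives the image gradient, the feature used for training in \cite{source}. The estimate $\G\vb$ is unbiased for $\zb$. We denote its covariance, and the Frobenius norm of the latter, by
\[
\N:=\sigma^2\G\G^T,\qquad \nu:=\|\N\|_F .
\]
For denoising, $\A=\G=\I$ and $\nu=\sigma^2\sqrt n$.

The \emph{candidates} are Borel maps $f_1,\dots,f_M:\R^m\to\R^d$, with $M\ge2$. The risk of an estimator $f$ is
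\[
R_\ub(f):=\E\|f(\vb)-\zb\|^2,
\]
where $\ub$ is fixed, the norm is Euclidean, and the expectation is over $\eb$ and any random numbers used by $f$. Logarithms are natural, and $C$ denotes absolute constants.

Algorithm \ref{alg:one} adds noise to the data in many small steps, and then goes back along this path. Each step is a Gaussian split as in \cite{nem,olt}: it produces a noisier datum $\vb_j$ and an independent, very noisy view $\yb_j$ of $\zb$. The candidates are evaluated at $\vb_j$ and scored against $\yb_j$. Their weights receive an exponential update \cite{jrt}, followed by the fixed-share step of Herbster and Warmuth \cite{hw}.

\begin{algorithm}[ht]
\caption{Global hybrid}\label{alg:one}
\begin{algorithmic}
\STATE \textbf{Input:} $\vb$, $\G$, $f_1,\dots,f_M$, a positive probability vector $p$, $\kappa\ge\nu$, $\delta\in(0,1]$.
\STATE Set $\rho,h,T,\eta,\varepsilon$ as in \eqref{eq:par}.
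\STATE Replace each $f_k(\xb)$ by its projection on the ball with center $\G\xb$ and radius $\rho$.
\STATE Draw $K$ uniformly from $\{0,\dots,T-1\}$. Set $\vb_0=\vb$ and $w=p$.
\FOR{$j=1,\dots,K$}
\STATE Draw $\zeta_j\sim\mathcal N(0,\I_d)$.
\STATE $\vb_j=\vb_{j-1}+\sigma^2\sqrt h\,\G^T\zeta_j$,\qquad $\yb_j=\G\vb_{j-1}-\zeta_j/\sqrt h$
\ENDFOR
\FOR{$j=K,\dots,1$}
\STATE $\tilde w_k\propto w_k\exp\big(-\frac\eta2\|f_k(\vb_j)-\yb_j\|^2\big)$, with $\sum_k\tilde w_k=1$
\STATE $w=(\tilde w+\varepsilon p)/(1+\varepsilon)$
\ENDFOR
\STATE \textbf{Output:} $\hat f(\vb)=\sum_k w_kf_k(\vb)$.
\end{algorithmic}
\end{algorithm}

The usual analysis of exponential weights controls an average along the path, and hence over the wrong noise levels. We need the risk at the endpoint. The key observation is that the rule is the same at every step. Deleting the first step of the path therefore gives the same algorithm, run on slightly noisier data. The progress of the weights in one step can then be bounded by a likelihood ratio between two nearby Gaussians, which does not involve the candidates.

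To let the choice vary in space, suppose that $\zb$ is a $\sqrt n\times\sqrt n$ image, with $n\ge4$ a power of $4$, and that $\G$ has no zero row. For a dyadic square $S$, let $\G_S$ consist of the rows of $\G$ indexed by $S$, and put $\nu_S:=\|\sigma^2\G_S\G_S^T\|_F$. Algorithm \ref{alg:two} aggregates along the quadtree, in the spirit of context-tree weighting \cite{ctw}. The map $F_{S,k}$ restores $S$ with a strong preference for the label $k$ inherited from its parent.

\begin{algorithm}[ht]
\caption{Spatially adaptive hybrid}\label{alg:two}
\begin{algorithmic}
\STATE \textbf{Input:} $\vb$, $\G$, $f_1,\dots,f_M$.
\FOR{each dyadic square $S$, from the pixels up to the whole image $S_0$}
\STATE For each $l$, let $H_{S,l}=f_l|_S$ if $S$ is a pixel. Otherwise let $H_{S,l}$ equal $F_{S',l}$ on each of the four children $S'$ of $S$.
\STATE For each $k$, let $F_{S,k}$ be the map defined by Algorithm \ref{alg:one} with matrix $\G_S$, candidates $H_{S,1},\dots,H_{S,M}$, and
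\STATE \qquad $p_l=(1-\frac1n)\mathbf 1_{l=k}+\frac1{Mn}$,\qquad $\kappa=4\nu_S\log n$,\qquad $\delta=\frac1n$.
\ENDFOR
\STATE \textbf{Output:} $F(\vb)=F_{S_0,1}(\vb)$.
\end{algorithmic}
\end{algorithm}

\subsection{Implementation notes}
The parameters of Algorithm \ref{alg:one} are
\begin{equation}\label{eq:par}
\begin{gathered}
\rho^2=\max\{2\tr\N,\ \kappa,\ \nu/\delta\},\qquad h=\frac{\delta\nu}{2\rho^4},\qquad T=\Big\lceil\frac1{h\delta\nu}\Big\rceil,\\
\eta=\frac h{1+h\nu},\qquad \varepsilon=\frac{h\kappa}2 .
\end{gathered}
\end{equation}
Since $\tr\N\le\sqrt d\,\nu$, each candidate is evaluated at most
\[
T\le C\delta^{-2}\big(d+\kappa^2/\nu^2+\delta^{-2}\big)
\]
times. No derivatives are needed, and the evaluations can run in parallel. For denoising with $\kappa=\nu$, the output is within $\rho$ of $\vb$, and $\rho/\sigma$ does not depend on $\sigma$. The hybrid is thus itself a bounded denoiser, of the kind allowed in \cite{source}.

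In Algorithm \ref{alg:two}, each square draws its random numbers once, independently of the other squares, and uses them for all labels and all evaluations. The recursion has depth $O(\log n)$, so each candidate is evaluated $n^{O(\log n)}$ times.

\section{Results and discussion}\label{sec:results}
\subsection{Results on the whole image}

\begin{theorem}[Oracle inequality for arbitrary candidates]\label{th:up}
Run Algorithm \ref{alg:one} with $\kappa=\nu$. For every image $\ub$ and every $k$,
\[
R_\ub(\hat f)\le R_\ub(f_k)+\nu\Big(c\log\frac1{p_k}+2\Big)+C\delta\nu\Big(1+\log\frac1{p_k}\Big).
\]
Here $c=1/\sqrt2$ in general, and $c=1/\sqrt\pi$ if $\N$ is a multiple of the identity.
\end{theorem}

The risk on the right is that of the original candidate, before projection. For example, take a network and a TV denoiser on a $512\times512$ image, with $p$ uniform and $\delta$ small. On every image, the mean squared error per pixel of the hybrid exceeds that of the better denoiser by less than $0.005\,\sigma^2$. As the dependence on $M$ is logarithmic, the list may also contain the schemes of \cite{source} for a large grid of parameters and stopping indices.

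When $\A$ is singular or severely ill-conditioned, let $\mathbf P$ be the orthogonal projector on its first $r$ right singular vectors, with singular values $s_1,\dots,s_r>0$. Apply the theorem with $\G=\mathbf P\A^+$, uniform $p$ and candidates $\mathbf Pf_k$. The output lies in the range of $\mathbf P$, and so
\[
\E\|\hat f-\ub\|^2\le\min_k\E\|f_k-\ub\|^2+\|\ub-\mathbf P\ub\|^2+C\sigma^2\Big(\sum_{i\le r}s_i^{-4}\Big)^{1/2}\log M .
\]
A term like the second one is unavoidable. If $\A\xb=0$, the images $\pm\xb$ give the same data, and every estimator loses at least $\|\xb\|^2$ on one of them against the constant candidates $\pm\xb$.

\subsection{The exact price of a hybrid}
For $\A$ of full column rank and $\zb=\ub$, define
\[
\mathcal P(\A,M):=\sup_{f_1,\dots,f_M}\ \inf_f\ \sup_{\ub\in\R^n}\Big\{R_\ub(f)-\min_kR_\ub(f_k)\Big\}.
\]
The first supremum is over candidates with finite risks. The estimator $f$ may be randomized, may know the candidates completely, and may use unlimited computation.

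\begin{theorem}[Optimality]\label{th:low}
Let $n\to\infty$, with $M\ge2$ and $\log M=o(\sqrt n)$. Then
\begin{equation}\label{eq:price}
(1-o(1))\,\sigma^2\sqrt{\frac n\pi}\,\log M\ \le\ \mathcal P(\I_n,M)\ \le\ \sigma^2\sqrt{\frac n\pi}\,\log M+2\sigma^2\sqrt n .
\end{equation}
The lower bound holds even for bounded denoisers with $C_{\mathcal D}=2n$. More generally, with $\N=\sigma^2(\A^T\A)^{-1}$,
\begin{equation}\label{eq:priceA}
(1-o(1))\frac{\tr\N}{\sqrt{\pi n}}\log M\ \le\ \mathcal P(\A,M)\ \le\ \|\N\|_F\Big(\frac{\log M}{\sqrt2}+2\Big).
\end{equation}
Moreover, for all large $n$ and all $M\ge2$, the price $\mathcal P(\I_n,M)$ is within absolute constant factors of $\sigma^2\min\{\sqrt n\log M,\,n\}$.
\end{theorem}

The two sides of \eqref{eq:price} are asymptotically equal when $M\to\infty$. The two sides of \eqref{eq:priceA} have the same order if $\A$ has bounded condition number. The same is true if $s_i\asymp s_1i^{-\alpha}$ for a fixed $\alpha>0$, the usual model for CT with full angular data.

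In particular, a list of arbitrary denoisers can always be matched with vanishing loss per pixel if and only if $\log M=o(\sqrt n)$. For the affine denoisers of \cite{bellec}, the condition $\log M=o(n)$ suffices. The denoisers in our lower bound are external in a strong sense: each is the posterior mean for a finite training set.

\subsection{Results on regions of the image}
A global bound can hide a failure on a small lesion. For a set $\Omega$ of pixels, let $R_{\ub,\Omega}$ be the risk computed on $\Omega$ only. Let $\Per(\Omega)$ be the number of pixel sides on the boundary of $\Omega$, including those on the frame of the image.

For a map $\lambda$ from the pixels to $\{1,\dots,M\}$, let $f_\lambda$ be the patchwork that uses $f_{\lambda(i)}$ at pixel $i$. Let $\Per(\lambda)$ be the number of adjacent pairs of pixels with different labels. Finally, let $\bar\sigma^2$ be the largest Euclidean norm of a row of $\N$. It is at most the largest eigenvalue of $\N$, and equals $\sigma^2$ for denoising.

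\begin{theorem}[Local oracle inequalities]\label{th:loc}
Consider arbitrary candidates, in the setting of Algorithm \ref{alg:two}.
\begin{enumerate}
\item[(i)] For every image $\ub$ and every label map $\lambda$, the output $F$ satisfies
\[
R_\ub(F)\le R_\ub(f_\lambda)+C\bar\sigma^2\log(Mn)\big(\sqrt n+\Per(\lambda)\log n\big).
\]
\item[(ii)] There is one estimator $\bar F$ such that, for every image $\ub$, every set of pixels $\Omega$ and every $k$,
\[
R_{\ub,\Omega}(\bar F)\le R_{\ub,\Omega}(f_k)+C\bar\sigma^2\Per(\Omega)\log n\,\log(Mn).
\]
\end{enumerate}
\end{theorem}

Thus $\bar F$ is nearly as accurate as the network wherever the network is right, and nearly as accurate as TV wherever it is not. The location, size and shape of these regions need not be known.

The perimeter appears because the price on a square is the square root of its area. It is the right order, up to the logarithms, even for two denoisers and a square known in advance. To see this, apply Theorem \ref{th:low} inside the square and set the other pixels to zero.

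\section{Conclusions}\label{sec:concl}
Internal and external restoration methods can be combined with a guarantee for every image and every region, without any hypothesis on the methods. For denoising, the unavoidable cost is of order $\sigma^2\min\{\sqrt n\log M,n\}$.

The results have limits. They bound expected errors, they assume Gaussian noise of known variance, and we have not tested the algorithms numerically. Algorithm \ref{alg:one} has polynomial cost and Algorithm \ref{alg:two} quasi-polynomial cost. The estimator $\bar F$ nests Algorithm \ref{alg:two} up to $n$ times, so Theorem \ref{th:loc}(ii) shows only what is statistically possible. An efficient version of it remains open, as does the exact constant in \eqref{eq:price} for fixed $M$.

\appendix
\renewcommand{\thesection}{\Alph{section}}
\section{Appendix}\label{sec:app}
Both upper bounds follow from one inequality. Write $x_\pm=\max\{\pm x,0\}$, and put
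\[
\chi:=\|\G\eb\|^2-\tr\N=\sum_i\mu_i(\xi_i^2-1).
\]
Here the $\mu_i$ are the eigenvalues of $\sigma^2\G^T\G$, and the $\xi_i$ are the coordinates of $\eb/\sigma$ in an orthonormal eigenbasis. Then $\sum_i\mu_i^2=\nu^2$, $\E\chi=0$ and $\E\chi^2=2\nu^2$.

\begin{theorem}\label{th:master}
Let $\kappa\ge\nu$. For every $\ub$ and $k$, with $\ell:=\log(1/p_k)$, Algorithm \ref{alg:one} satisfies
\[
R_\ub(\hat f)\le R_\ub(f_k)+B(\chi)+C\delta\nu(1+\ell),
\]
where, for a random variable $a$,
\[
B(a):=\ell\,\E a_-+\kappa(1-p_k)+\frac{\E(a-\kappa)_+^2}{2\kappa}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:par}, each of $\nu^2/\rho^2$, $h\rho^4$ and $1/(hT)$ is at most $\delta\nu$. Also $\nu\le\tr\N\le\rho^2/2$, $\kappa\le\rho^2$ and $h\rho^2\le1/4$.

\emph{Step 1: projection.} If $\|\G\eb\|\le\rho$, the ball contains $\zb$, and projecting does not increase the error. Otherwise $\chi\ge\|\G\eb\|^2/2>\rho^2/2$, and the squared error after projection is at most $4\|\G\eb\|^2\le16\chi^2/\rho^2$. The risk therefore increases by at most
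\begin{equation}\label{eq:clip}
32\nu^2/\rho^2 .
\end{equation}
From now on the candidates are the projected ones.

\emph{Step 2: one update.} Let $w^t(\xb)$ be the random final weights obtained from data $\xb$ when $K=t$. Define
\[
X_t(\xb):=\frac{p_k}{w^t_k(\xb)},\qquad
r_t(\xb):=\Big\|\sum_lw_l^t(\xb)f_l(\xb)-\zb\Big\|^2-\|f_k(\xb)-\zb\|^2 .
\]
We have $X_0=1$ and $p_k\le X_t\le1+1/\varepsilon$. Our goal is to bound $\frac1T\sum_{t<T}\E r_t(\vb_0)$.

Consider a run with $K=t+1$. Just before its last update, the weights are $w=w^t(\vb_1)$, computed with $\zeta_2,\dots,\zeta_{t+1}$. The vectors $\yb_1$ and $\vb_1$ are jointly Gaussian, with cross-covariance $\sigma^2\G-\sigma^2\G=0$. Hence $\yb_1\sim\mathcal N(\zb,\N+\I/h)$ is independent of $(\vb_1,w)$.

Condition on $(\vb_1,w)$. Write $f_l=f_l(\vb_1)$ and $\bar f=\sum_lw_lf_l$. The update gives
\begin{gather*}
\log\frac{\tilde w_k}{w_k}=\frac\eta2\big(\|\bar f-\yb_1\|^2-\|f_k-\yb_1\|^2\big)-\log Z,\\
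Z:=\sum_lw_l\exp\Big(\eta\langle f_l-\bar f,\yb_1-\bar f\rangle-\frac\eta2\|f_l-\bar f\|^2\Big).
\end{gather*}
The first term has conditional mean $\frac\eta2r_t(\vb_1)$. Since $\eta(\N+\I/h)\preceq\I$, the conditional mean of $Z$ is at most
\[
\sum_lw_l\exp\big(\eta\langle f_l-\bar f,\zb-\bar f\rangle\big)\le\exp\Big(\frac{\eta^2\rho^2}2\|\zb-\bar f\|^2\Big).
\]
The last inequality is Hoeffding's lemma: the exponents have mean zero under $w$, and lie in an interval of length $2\eta\rho\|\zb-\bar f\|$. Furthermore,
\[
\E\|\zb-\bar f\|^2\le2\rho^2+2\E\|\G\vb_1-\zb\|^2=2\rho^2+2(\tr\N+h\nu^2)\le4\rho^2 .
\]
Jensen's inequality and $\eta\le h$ now give
\begin{equation}\label{eq:gain}
\E\log\frac{\tilde w_k}{w_k}\ge\frac\eta2\big(\E r_t(\vb_1)-4h\rho^4\big).
\end{equation}

The fixed-share step means that $\tilde w_k/w_k^{t+1}(\vb_0)=1-\varepsilon(X_{t+1}(\vb_0)-1)$. Put $\psi(x):=\log x+\varepsilon(x-1)$. From $\log(1-y)\le-y$ we obtain
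\begin{equation}\label{eq:share}
\log\frac{\tilde w_k}{w_k}\le\log X_t(\vb_1)-\psi(X_{t+1}(\vb_0)).
\end{equation}

\emph{Step 3: change of noise level.} Let $\Lambda$ be the density of the law of $\vb_1$ with respect to that of $\vb_0$, evaluated at $\vb_0$, and put $a:=2(\Lambda-1)/h$. The random numbers used by $w^t$ are independent of its input. Writing $X_t=X_t(\vb_0)$, we therefore have
\begin{equation}\label{eq:change}
\begin{split}
\E\log X_t(\vb_1)&=\E[\Lambda\log X_t]\\
&=\E\psi(X_t)+\frac h2\,\E\big[a\log X_t-\kappa(X_t-1)\big].
\end{split}
\end{equation}
We bound $a\log x-\kappa(x-1)$ pointwise. For $p_k\le x\le1$, it is at most $\ell a_-+\kappa(1-p_k)$. For $x\ge1$ and $a\le\kappa$, it is nonpositive. For $x\ge1$ and $a>\kappa$, it is at most
\[
a\log(a/\kappa)-a+\kappa\le(a-\kappa)^2/(2\kappa).
\]
The last expectation in \eqref{eq:change} is thus at most $B(a)$.

Combine \eqref{eq:gain}--\eqref{eq:change} and average over $t<T$. The terms $\E\psi(X_t)$ telescope, with $\psi(X_0)=0$ and $-\psi(X_T)\le\ell+\varepsilon$. Since $h/\eta=1+h\nu$,
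\begin{equation}\label{eq:avg}
\frac1T\sum_{t<T}\E r_t(\vb_1)\le(1+h\nu)\Big(B(a)+\frac{2(\ell+\varepsilon)}{hT}\Big)+4h\rho^4 .
\end{equation}

\emph{Step 4: estimates on $\Lambda$.} Under the law of $\vb_1$, the coordinates $\xi_i$ are independent with variances $1+h\mu_i$. Hence $\E[\Lambda\chi]=h\nu^2$. As $h\nu\le1/8$, we also have
\[
\E\Lambda^2=\prod_i(1-h^2\mu_i^2)^{-1/2}\le(1-h^2\nu^2)^{-1/2}\le1+\tfrac12h^2\nu^2+\tfrac12h^4\nu^4 .
\]
It follows that $\E[a\chi]=2\nu^2$ and $\E a^2\le2\nu^2+2h^2\nu^4$, so that
\[
\E(a-\chi)^2\le2h^2\nu^4 .
\]
The triangle inequality in $L^2$ and $\kappa\ge\nu$ give $B(a)\le B(\chi)+Ch\nu^2(1+\ell)$. Also $B(\chi)\le C\rho^2(1+\ell)$. The right side of \eqref{eq:avg} is therefore at most $B(\chi)+C\delta\nu(1+\ell)$.

Finally, $|r_t(\vb_0)|\le2\rho^2+2\|\G\eb\|^2$, which has $L^2$ norm at most $C\rho^2$. By the Cauchy--Schwarz inequality,
\[
|\E r_t(\vb_1)-\E r_t(\vb_0)|=|\E[(\Lambda-1)r_t(\vb_0)]|\le Ch\nu\rho^2\le C\delta\nu .
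\]
Together with \eqref{eq:clip}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:up}]
For $\kappa=\nu$ we have $B(\chi)\le\ell\,\E\chi_-+2\nu$, and $\E\chi_-=\frac12\E|\chi|\le\nu/\sqrt2$.

If $\N$ is a multiple of $\I_d$, then $\chi=\nu(W-d)/\sqrt d$, where $W$ has the chi-square density $\theta$ with $d$ degrees of freedom. Since $(2x\theta(x))'=(d-x)\theta(x)$, Stirling's lower bound for $\Gamma$ gives
\[
\E(d-W)_+=2d\,\theta(d)=\frac{2(d/2)^{d/2}e^{-d/2}}{\Gamma(d/2)}\le\sqrt{d/\pi}.
\]
Thus $\E\chi_-\le\nu/\sqrt\pi$.
\end{proof}

For the lower bound we use the identity of Guo, Shamai and Verd\'u \cite{gsv}. Let $U\in\R^n$ have a finite second moment, and let $Y_\gamma=U+\xi/\sqrt\gamma$, with $\xi$ an independent standard Gaussian vector. Then the mutual information satisfies
\begin{equation}\label{eq:immse}
\frac{d}{d\gamma}I(U;Y_\gamma)=\frac12\,\E\big\|U-\E[U\mid Y_\gamma]\big\|^2 .
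\end{equation}
We build $M$ training sets such that the set an image came from passes from hidden to identifiable within a very narrow range of noise levels. The estimates in Step 2 below adapt standard arguments on random constellations \cite{izf} and on channel output statistics \cite{hv}.

\begin{proof}[Proof of Theorem \ref{th:low}]
The upper bounds follow from Theorem \ref{th:up}, with $p$ uniform and $\delta\to0$.

\emph{Step 1: random training sets.} Draw $M$ sets of $Q:=\lceil(n^4/(2\pi e))^{n/2}\rceil$ points each, all independent and uniform in $[0,n^2]^n$. Let $J$ be uniform on $\{1,\dots,M\}$, and let $U$ be uniform on the $J$th set. Fix $\tau\in\R$, and take $\gamma=\exp(\tau\sqrt{2/n})$ and $Y=Y_\gamma$.

Let $\varphi$ be the density of $\xi/\sqrt\gamma$, and let $q$ be its convolution with the uniform law on the cube. Put
\[
\imath(x,y):=\log\frac{\varphi(y-x)}{Q\,q(y)} .
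\]
Averaged over the sets, $U$ is uniform in the cube. With probability tending to one it is at distance at least $\sqrt n$ from every face, so $n^{2n}q(Y)\to1$ in probability. Hence, up to a term that tends to zero in probability,
\[
\imath(U,Y)=\tau\sqrt{n/2}+\tfrac12(n-\|\xi\|^2).
\]
Let $\omega:=n^{1/4}+\log M=o(\sqrt n)$, and let $\Phi$ be the standard normal distribution function. By the central limit theorem, both $\Pr(\imath(U,Y)\le\omega)$ and $\Pr(\imath(U,Y)\le-\omega)$ tend to $\Phi(-\tau)$.

\emph{Step 2: the entropy of $J$.} Let $H(J\mid Y)$ be the conditional entropy for fixed training sets. We claim that its average over the sets is
\begin{equation}\label{eq:ent}
\E H(J\mid Y)=(\Phi(-\tau)+o(1))\log M .
\end{equation}

Call a training point $x$ flagged if $\imath(x,Y)>\omega$. Each training point $x$ other than $U$ is independent of $Y$, so $\E e^{\imath(x,Y)}=1/Q$. The probability that any of them is flagged is at most $Me^{-\omega}=e^{-n^{1/4}}$.

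Predict $J$ as follows. If exactly one point is flagged, give mass $1-1/n$ to its set and spread the remaining mass uniformly over all $M$ sets. Otherwise use the uniform law. The logarithmic loss is $o(1)$ if only $U$ is flagged, it is $\log M$ if no point is flagged, and it never exceeds $\log(nM)$. Conditional entropy is at most the expected loss of any predictor. This proves the inequality $\le$ in \eqref{eq:ent}.

For the other direction, define
\[
g_j(y):=\frac1Q\sum_{x\text{ in set }j}\varphi(y-x)\,\mathbf 1_{\imath(x,y)\le-\omega},\qquad \bar g:=\frac1M\sum_jg_j .
\]
Each summand is at most $Qq(y)e^{-\omega}$ and has mean at most $q(y)$, so $\operatorname{Var}g_j(y)\le e^{-\omega}q(y)^2$. All the $g_j$ have the same mean, and hence $\E\int|g_j-\bar g|\le2e^{-\omega/2}$.

Revealing whether $\imath(U,Y)\le-\omega$ can only reduce the entropy. Keeping only the contribution of this event, we get
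\begin{align*}
H(J\mid Y)&\ge\frac1M\sum_j\int g_j\log\frac{M\bar g}{g_j}\\
&\ge\log M\int\bar g-\frac{1+\log M}M\sum_j\int|g_j-\bar g| .
\end{align*}
Here we used $x\log x\le(1+\log M)|x-1|$ for $0\le x\le M$. As $\E\int\bar g\to\Phi(-\tau)$, the claim follows.

\emph{Step 3: from information to risk.} Apply \eqref{eq:ent} at $-\tau$ and $\tau$, with $\tau>0$. For some choice of the sets, $I(J;Y_\gamma)$ increases by at least $(2\Phi(\tau)-1-o(1))\log M$ while $\log\gamma$ increases by $2\tau\sqrt{2/n}$. We use the mean value theorem and then let $\tau\to0$ slowly. This gives sets and a value of $\gamma$ for which
\begin{equation}\label{eq:slope}
2\gamma\frac d{d\gamma}I(J;Y_\gamma)\ge(1-o(1))\sqrt{n/\pi}\,\log M .
\end{equation}
After multiplying all training points by $\sqrt\gamma$, we may assume that $\gamma=1$.

Let $\Delta:=\E\operatorname{Cov}(U\mid Y_1)-\E\operatorname{Cov}(U\mid Y_1,J)$. We have $I(J;Y_\gamma)=I(U;Y_\gamma)-I(U;Y_\gamma\mid J)$. By \eqref{eq:immse}, the left side of \eqref{eq:slope} equals $\tr\Delta$.

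Now draw the image as $\ub=\N^{1/2}\mathbf OU$, where $\mathbf O$ is a fixed orthogonal matrix. In the model \eqref{eq:model}, the statistic $\mathbf O^T\N^{-1/2}\A^+\vb$ is sufficient, and equals $U$ plus standard Gaussian noise. Take the candidates $f_j(\vb):=\E[\ub\mid\vb,J=j]$. Since $\E[\ub\mid\vb]$ minimizes the average risk, every estimator $f$ satisfies
\[
\sup_\ub\Big\{R_\ub(f)-\min_kR_\ub(f_k)\Big\}\ge\E\big[R_\ub(f)-R_\ub(f_J)\big]\ge\tr(\N\mathbf O\Delta\mathbf O^T).
\]
The average of the right side over the orthogonal group is $\tr\N\,\tr\Delta/n$. A suitable $\mathbf O$ thus gives the lower bound in \eqref{eq:priceA}, and the case $\A=\I$ gives that in \eqref{eq:price}. In this case, projecting the candidates with $\rho^2=2n\sigma^2$ makes them bounded denoisers, and by \eqref{eq:clip} costs at most $16\sigma^2$.

\emph{Step 4: all values of $M$.} The lower bound holds along every sequence with $\log M=o(\sqrt n)$. So there is $c_0>0$ such that $\mathcal P(\I_n,M)\ge\frac12\sigma^2\sqrt{n/\pi}\log M$ whenever $n\ge1/c_0$ and $\log M\le c_0\sqrt n$. The price is nondecreasing in $M$, and the choice $f(\vb)=\vb$ bounds it by $n\sigma^2$. The last assertion follows.
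\end{proof}

\begin{proof}[Proof of Theorem \ref{th:loc}]
\emph{Step 1: the cost of one square.} By the definition of $\bar\sigma$, we have $\nu_S\le\bar\sigma^2\side(S)$. Let $\chi_S$ be the variable $\chi$ for the matrix $\G_S$. The bound $\log\E e^{t(\xi_1^2-1)}\le2t^2$ for $0\le t\le1/4$ gives $\E e^{\chi_S/(4\nu_S)}\le e^{1/8}$. Since $x_+^2\le2e^x$, the choice $\kappa=4\nu_S\log n$ yields $\E(\chi_S-\kappa)_+^2\le C\nu_S^2/n$.

Condition on the random numbers of the squares strictly inside $S$, so that the $H_{S,l}$ are fixed Borel maps. Apply Theorem \ref{th:master} and then remove the conditioning. We obtain
\begin{equation}\label{eq:node}
R_{\ub,S}(F_{S,k})\le R_{\ub,S}(H_{S,l})+C\bar\sigma^2\side(S)\cdot
\begin{cases}(\log n)/n,&l=k,\\ \log(Mn),&l\ne k.\end{cases}
\end{equation}

\emph{Step 2: counting changes of label.} Given $\lambda$, let $\lambda(S)$ be the most frequent label in $S$, with ties resolved in favor of the smallest label. Suppose that $S$ has parent $S^+$ and that $\lambda(S)\ne\lambda(S^+)$. Then $\lambda(S^+)$ fills at most half of $S$, and hence at most $7/8$ of $S^+$. The same bound holds for every other label. Two independent uniform pixels of $S^+$ therefore have different labels with probability at least $1/8$.

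When they do, the label changes inside $S^+$ along the row of the first pixel or along the column of the second. This has probability at most $\Per(\lambda|_{S^+})/\side(S^+)$. It follows that $\side(S)\le4\Per(\lambda|_{S^+})$. Each parent has four children, and the parents of one generation are disjoint. Thus
\[
\sum_{S\ne S_0:\ \lambda(S)\ne\lambda(S^+)}\side(S)\le16\Per(\lambda)\log_4n .
\]

Apply \eqref{eq:node} from the root downwards, with $l=\lambda(S)$ and $k=\lambda(S^+)$, taking $k=1$ at the root. The sides of all dyadic squares sum to at most $2n$, so
\begin{equation}\label{eq:tree}
R_\ub(F)\le R_\ub(f_\lambda)+C\bar\sigma^2\log(Mn)\big(1+\Per(\lambda)\log n+\sqrt n\,\mathbf 1_{\lambda(S_0)\ne1}\big).
\end{equation}
This proves (i).

\emph{Step 3: all regions at once.} Put $F^0(\vb):=\G\vb$, whose risk is $\tr\N\le n\bar\sigma^2$. Let $F^{t+1}$ be the map given by Algorithm \ref{alg:two} for the list $(F^t,f_1,\dots,f_M)$. It uses fresh random numbers, with those of $F^t$ held fixed. Each $F^t$ has finite risk, because of the projection.

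Fix a nonempty $\Omega$ and an index $k$. As in the theory of specialist experts \cite{fssw}, we compare with the patchwork that equals $f_k$ on $\Omega$ and our own estimator $F^t$ elsewhere. Its label map has $\Per(\lambda)\le\Per(\Omega)$. If $\lambda(S_0)\ne1$, then $|\Omega|>n/2$, and so $\Per(\Omega)\ge4\sqrt{|\Omega|}\ge\sqrt n$. Hence \eqref{eq:tree} gives
\begin{align*}
R_\ub(F^{t+1})\le{}& R_\ub(F^t)-R_{\ub,\Omega}(F^t)+R_{\ub,\Omega}(f_k)\\
&+C\bar\sigma^2\Per(\Omega)\log n\,\log(Mn).
\end{align*}
Average over $t=0,\dots,n-1$. The global risks telescope, and contribute at most $R_\ub(F^0)/n\le\bar\sigma^2$. By convexity, $\bar F:=\frac1n\sum_{t<n}F^t$ satisfies (ii). Its construction does not involve $\ub$, $\Omega$ or $k$, which completes the proof.
\end{proof}

\end{document}
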